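# The Price of Misspecification in Online KL-Regularized Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Keywords:** KL regularization, contextual bandits, reinforcement learning, model misspecification

## Abstract

We determine how a pointwise approximation error $\zeta$ affects regret in KL-regularized contextual bandits with eluder dimension $d$ and inverse temperature $\eta$. Without knowing $\zeta$ or $d$, and with only finite-variance noise, our algorithm matches the best Gibbs policy of the model with leading constant one. The per-round cost is at most $\eta\zeta^2/2$, and the constant is optimal. Misspecification also causes a burn-in cost governed by $\min\{T\zeta\sqrt d,\ \eta e^{\Theta(\eta\zeta\sqrt d)}\}$, which we bound from above and below. The lower bound shows that the guarantee stated by Hong et al. (2026) fails in general. Our upper bound attains and sharpens that guarantee when $\eta\zeta\sqrt d\lesssim\log d$, and this range is best possible up to a constant. For episodic RL with horizon $H$, we reduce the per-episode cost from the previously stated $\widetilde O(\eta H^3\zeta^2)$ to the optimal $\eta H^2\zeta^2/2$.

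## 1 Introduction

We consider online learning with a KL penalty toward a reference policy, when the learner's function class only approximates the environment. Under realizability, optimism gives regret $O(\eta dL)$, where $L$ is logarithmic in the class size (Zhao et al., 2025). For a class with pointwise error $\zeta$, Hong, Wang, Gu and Wang (2026, Theorem 5.1) state

$$\mathrm{Reg}(T)=O\big(\eta dL+\eta T\zeta^2\big),\tag{1}$$

assuming known $\zeta$ and sub-Gaussian noise. They leave open on-policy error measures, heavy tails, the horizon dependence in RL, and lower bounds.

In unregularized bandits, extrapolation can amplify $\zeta$ to $\zeta\sqrt d$. Bound (1) says that regularization removes this amplification at no cost. Its proof, however, omits a factor, and restoring the factor gives at best $O(\eta dL+\eta d\,T\zeta^2)$ (Remark 5.3). The question is therefore whether the amplification can be removed, and at what cost.

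The answer depends on $\kappa=\eta\zeta\sqrt d$. Regression locates rewards to within about $\zeta\sqrt d$, which locates the optimal policy up to a density ratio $e^{O(\kappa)}$. Inside that neighborhood, policies can be compared by importance weighting, which has no approximation bias. Our contributions are the following.

- **A sharp oracle inequality.** The leading term of Theorem 5.1 is $T$ times the actual suboptimality of a model's Gibbs policy. The algorithm does not use $\zeta$, $d$ or $T$, and needs only bounded noise variance.
- **Lower bounds.** The worst-case leading term is exactly optimal (Proposition 5.5). The burn-in is optimal up to the constant in its exponent and a factor $L$ (Theorem 5.2).
- **Optimal horizon dependence of the misspecification cost.** Theorem 5.4 gives the exact worst-case per-episode cost in RL.

## 2 Related Work

**KL-regularized bandits and RL.** The closest work is Hong et al. (2026), which extends Zhao et al. (2025). Ji et al. (2026) give near-optimal regret for multi-armed bandits. Wang et al. (2026) show that greedy sampling has regret $O(\eta e^{2\eta}L\log T)$ under realizability. Liu (2026) gives sharp rates for tabular MDPs with a generative model. The last three works do not treat approximation error.

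**Misspecification in bandits and RL.** Du et al. (2020) and Lattimore et al. (2020) established the $\sqrt d$ amplification. Theorem 5.2 adapts their construction by choosing the number of arms according to $\eta$. Amortila et al. (2024) remove amplification in regression under bounded density ratios. Girard et al. (2025) obtain fast best-in-class rates for unregularized bandits under a margin-type condition.

**Techniques.** Layered uncertainty filters go back to Auer (2002), and Takemura et al. (2021) use them for unknown misspecification. Our regression step is a truncated min–max estimator in the style of Audibert and Catoni (2011) and Catoni (2012); see Ye et al. (2025) for bandits. Intersecting confidence intervals is due to Goldenshluger and Nemirovski (1997).

The mixture step follows EXP4 (Auer et al., 2002), with curvature cancelling variance as in fast-rate aggregation (Audibert, 2009). Enlarging a model after a failed test is standard in model selection (Foster et al., 2019). The main new device is a family of candidate policies with small density ratios that all coincide on uncertain actions. This makes the exploration and aggregation costs add.

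## 3 Preliminaries

Throughout, $c$ and $C$ denote positive universal constants.

### 3.1 KL-Regularized Contextual Bandits

In round $t$ the learner fixes a policy $\pi_t$, sees an i.i.d. context $x_t$, and draws $a_t\sim\pi_t(\cdot\mid x_t)$. Write $z_t=(x_t,a_t)$. Given the past and $z_t$, the reward $r_t$ has mean $R^\star(z_t)\in[0,1]$ and variance at most $1$. The learner has a class $\mathcal R$ of $N$ functions with values in $[0,1]$.

**Learning objective.** Define

$$J(\pi)=\mathbb E_\pi\Big[R^\star-\tfrac1\eta\log\tfrac{\pi}{\pi_{\rm ref}}\Big],\qquad \mathrm{gap}(\pi)=J(\pi^*)-J(\pi),\qquad \mathrm{Reg}(T)=\sum_{t\le T}\mathrm{gap}(\pi_t),$$

where $\pi^*$ maximizes $J$. A score $f$ has Gibbs policy $\pi_f\propto\pi_{\rm ref}e^{\eta f}$ and soft value $V(f;x)=\eta^{-1}\log\mathbb E_{a\sim\pi_{\rm ref}(\cdot\mid x)}e^{\eta f(x,a)}$.

We use the same uncertainty and eluder dimension as Hong et al. (2026):

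$$U(\lambda,z;D)=\max_{f,g\in\mathcal R}\frac{|f(z)-g(z)|}{\sqrt{\lambda+\|f-g\|_D^2}},\qquad d(\mathcal R,\lambda,T)=\sup_{z_{1:T}}\sum_{t\le T}\min\{1,U(\lambda,z_t;z_{1:t-1})^2\}.$$

Here $\|f\|_D^2=\sum_{z\in D}f(z)^2$.

### 3.2 KL-Regularized RL

An episode is a trajectory $\tau=(s_1,a_1,\dots,s_H,a_H)$ of an unknown MDP. Given earlier episodes and $\tau$, the stage-$h$ reward has mean $r_h(s_h,a_h)\in[0,1]$ and variance at most $1$.

Policies may depend on the states and actions seen so far in the episode. The likelihood ratio $(\pi'/\pi)(\tau)=\prod_h\pi'_h/\pi_h$ does not involve the transitions, so the learner can compute it. We write $\mathrm{KL}(\pi'\|\pi)$ for the divergence between trajectory laws. The objective is

$$J(\pi)=\mathbb E_\pi\sum_hr_h-\eta^{-1}\mathrm{KL}(\pi\|\pi_{\rm ref}).$$

Bandits are the case $H=1$.

Let $B_h=H-h+1$ and $(\mathcal T_hV)(s,a)=r_h(s,a)+\mathbb E[V(s_{h+1})\mid s,a]$. The stage classes $\mathcal R_h$ take values in $[0,B_h]$ and have size at most $N$.

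**Assumption 3.1.** There are $\zeta\in[0,H]$ and deterministic classes $\mathcal V_{h+1}$ of at most $N_{\mathcal V}$ functions with values in $[0,B_{h+1}]$, where $\mathcal V_{H+1}=\{0\}$, such that:

1. $\mathcal V_{h+1}$ contains the soft value of every $f\in\mathcal R_{h+1}$ and of every optimistic score $\widetilde Q_{t,h+1}$ the algorithm can produce.
2. For each $V\in\mathcal V_{h+1}$, some $f\in\mathcal R_h$ has $\|f-\mathcal T_hV\|_\infty\le\zeta$.

This is the continuation-class condition of Hong et al. (2026), applied to our scores, together with approximate Bellman completeness.

The exact per-round cost is expressed through the logarithm of Specht's ratio,

$$\sigma(u)=\max_{p\in[0,1]}\big[\log(1-p+pe^{2u})-2pu\big].$$

It satisfies $\log\cosh u\le\sigma(u)\le u^2/2$, by taking $p=1/2$ and by Hoeffding's lemma.

## 4 Algorithms

Let $w_j=2^{-j}$, let $\Pi_I$ denote clipping to an interval $I$, and let $\psi=\Pi_{[-1,1]}$. Both algorithms use two routines.

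**Layered filter.** Given $K\ge0$ and $L\ge1$, maintain datasets $D_1,\dots,D_K$, initially empty. In round $t$:

1. Say that $z$ *passes* level $j$ if $U(L,z;D_j)\le w_j/(34\sqrt L)$. Let $\ell_t(z)$ be the largest $\ell\in\{0,\dots,K\}$ such that $z$ passes levels $1,\dots,\ell$.
2. Choose $\hat f_j\in\arg\max_{f\in\mathcal R}\min_{g\in\mathcal R}\Psi_j(f,g)$, where
$$\Psi_j(f,g)=\sum_{(z,y)\in D_j}\psi\Big(\tfrac1{16}\big(f(z)-g(z)\big)\big(y-\tfrac{f(z)+g(z)}2\big)\Big).$$
3. Put $I_0=[\min_ff(z),\max_ff(z)]$ and $I_j=[\hat f_j(z)-w_j/2,\ \hat f_j(z)+w_j/2]$. Let $m_t(z)$ be the midpoint of the last nonempty set among $I_0\cap\dots\cap I_i$, for $0\le i\le\ell_t(z)$.
4. After the round, if $\ell_t(z_t)<K$, add the observation to $D_{\ell_t(z_t)+1}$.

**Comparison statistic.** Let $r_t$ be the total reward observed in round $t$. For a policy $\pi'$, put $\rho=(\pi'/\pi_t)(\tau_t)$ and $G=r_t-\eta^{-1}\log(\pi_t/\pi_{\rm ref})(\tau_t)$. Define

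$$Y_t(\pi')=(\rho-1)G-\frac{\rho\log\rho-\rho+1}{\eta}+\frac{(\sqrt\rho-1)^2}{4\eta}.$$

### 4.1 Contextual bandits: `KL-MIX`

Let $K$ be the least nonnegative integer with $2^K\ge10\eta$. For $0\le j\le K$ set

$$M_j=\exp(2^{K-j}),\qquad \gamma_j=(16\eta\Lambda^2M_j)^{-1},\qquad\Lambda=21.$$

The optimistic score is $\widetilde R_t=m_t+3w_{\ell_t}$, and $\mu_t$ is its Gibbs policy. For $f\in\mathcal R$, the *candidate* $\pi_{t,f,j}$ is the Gibbs policy of

$$q(x,a)=\begin{cases}\Pi_{[m_t-w_j,\ m_t+w_j]}(f)(x,a)+\theta(x),&\ell_t(x,a)\ge j,\\ \widetilde R_t(x,a),&\ell_t(x,a)<j.\end{cases}$$

The shift $\theta(x)$ is chosen so that $V(q;x)=V(\widetilde R_t;x)$. It is $0$ if the first case has reference probability zero.

**Algorithm 1 (`KL-MIX`).** Start in phase $j=K$ with all scores $S(f,i)=0$. In each round:

1. Play $\pi_t=\sum_fp_t(f)\pi_{t,f,j}$, where $p_t(f)\propto e^{S(f,j)}$.
2. For all $f$ and all $i\le j$, add $\psi(\gamma_iY_t(\pi_{t,f,i}))$ to $S(f,i)$. Update the filter with label $r_t$.
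3. If $S(f,i)>9LM_i$ for some $f$ and some $i<j$, move to phase $j-1$ and reset all scores to zero.

### 4.2 Episodic RL: `KL-MIX-RL`

Here $\zeta$ is known. Define

$$d_h=\max\{1,d(\mathcal R_h,H^2L+T\zeta^2,T)\},\qquad d_{\max}=\max_hd_h,\qquad d_{\rm RL}=\sum_hd_h.$$

Let $K$ be the largest $j\ge1$ with $Hw_j\ge\max\{100\zeta\sqrt{d_{\max}},\,1/(\eta H^2)\}$, or $0$ if there is none. Put

$$w=Hw_K,\qquad M=e^{20\eta H^2w},\qquad \Lambda=5H^2,\qquad \gamma=(16\eta\Lambda^2M)^{-1}.$$

**Algorithm 2 (`KL-MIX-RL`).** Start with $S(f)=0$ for all $f\in\prod_h\mathcal R_h$. In each episode:

1. For $h=H,\dots,1$, evaluate the stage-$h$ filter for the class $\mathcal R_h/H$. Its stored transitions receive the labels $(r+V(\widetilde Q_{t,h+1};s'))/H$, with $\widetilde Q_{t,H+1}=0$. Set
$$b_{t,h}=Hw_{\ell_{t,h}}\mathbf 1\{\ell_{t,h}<K\},\qquad\widetilde Q_{t,h}=\min\{B_h,\ Hm_{t,h}+b_{t,h}\}.$$
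2. Let $\pi_{t,f}$ be the Gibbs policy of the scores $\Pi_{[\widetilde Q_{t,h}-5Hw,\ \widetilde Q_{t,h}+5Hw]}(f_h)$.
3. Play the history-dependent policy $\pi_t$ whose trajectory law is the mixture of those of the $\pi_{t,f}$, with weights proportional to $e^{S(f)}$.
4. Add $\psi(\gamma Y_t(\pi_{t,f}))$ to each $S(f)$ and update the filters.

## 5 Analysis

### 5.1 KL-Regularized Contextual Bandits

**Theorem 5.1 (Oracle inequality under unknown misspecification).** Run Algorithm 1 with $L\ge\log(5N(K+1)^2/\delta)$. Fix $T$, any $f^\circ\in\mathcal R$, and any $\zeta\le1$ with $\|f^\circ-R^\star\|_\infty\le\zeta$. Put

$$\varepsilon=\mathrm{gap}(\pi_{f^\circ}),\qquad d=\max\{1,d(\mathcal R,L+T\zeta^2,T)\},\qquad\kappa=\eta\zeta\sqrt d.$$

With probability at least $1-\delta$,

$$\mathrm{Reg}(T)\le T\varepsilon+C\Big(\sqrt{\eta LT\varepsilon}+\eta dL+\min\big\{T\zeta\sqrt d,\ \eta Le^{C\kappa}\big\}\Big).$$

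Moreover, $\varepsilon\le\sigma(\eta\zeta)/\eta\le\eta\zeta^2/2$.

**Proof sketch.** The filter is reliable down to a level $j^*$ with $w_{j^*}\lesssim\zeta\sqrt d+1/\eta$. At that level, the candidate built from $f^\circ$ is as good as $\pi_{f^\circ}$, apart from a cost on uncertain actions. The learner gives those actions the same probability as the candidate, so the eluder dimension controls the cost. Curvature of the KL term cancels the variance of importance weighting. The learner passes beyond phase $j^*$ only after the comparator has lost enough to pay for the next phase.

**Theorem 5.2 (The burn-in is necessary).** Let $T,d\ge1$, $0<\zeta\sqrt d\le1$ and $\kappa=\eta\zeta\sqrt d\ge12$. There is a class $\mathcal R$ of at most $\min\{e^{\kappa/4},16T\}$ functions such that

$$d(\mathcal R,\lambda,T)\le d\ \text{ for }\lambda\ge T\zeta^2,\qquad d(\mathcal R,\lambda,T)\le Cd\log^2(2T)\ \text{ for }\lambda\ge1,$$

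with the following property. For every algorithm, there is an instance with one context, a uniform reference policy, standard Gaussian noise and misspecification at most $\zeta$ on which

$$\mathrm{Reg}(T)\ge c\min\{T\zeta\sqrt d,\ \eta e^{\kappa/5}\}\quad\text{with probability at least }1/2.$$

**Remark 5.3 (Relation to earlier bounds).** If $\kappa\le c\log(ed)$, then $e^{C\kappa}=O(d)$, and Theorem 5.1 gives

$$\mathrm{Reg}(T)\le T\varepsilon+O\big(\sqrt{\eta LT\varepsilon}+\eta dL\big).$$

This implies (1) with ridge parameter $\lambda=L+T\zeta^2$. (The ridge parameter of Hong et al. has a further summand $d(\mathcal R,\lambda,T)$.) The improvement can be large, because $\varepsilon$ ignores context-dependent shifts and discounts errors on unlikely actions.

This range of $\kappa$ cannot be enlarged by more than a constant factor. In Theorem 5.2 take $T=d^2$, $\zeta=d^{-1/2}$ and $\eta=\kappa=10\log d$. Every algorithm then suffers regret $\Omega(T)$ on some instance, whereas (1) would give $O(\sqrt T\log^4T)$ for any $\lambda\ge1$.

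The gap in the proof of (1) is in its width-sum lemma (Lemma B.6 there). That lemma bounds the sum of squared widths of confidence sets of squared radius $\lambda$ by $O(d(\mathcal R,\lambda,T))$. The definitions give only $O(\lambda\,d(\mathcal R,\lambda,T))$.

Theorem 5.1 is never worse in order than the repaired bound $O(\eta dL+\eta dT\zeta^2)$, since $T\zeta\sqrt d\le\eta dT\zeta^2$ when $\kappa\ge1$. It improves that bound's long-run per-round cost by a factor $d$.

### 5.2 KL-Regularized RL

**Theorem 5.4 (Episodic regret).** Under Assumption 3.1, run Algorithm 2 with $L\ge\log\big(4HNN_{\mathcal V}\log_2(2+2\eta H^3)/\delta\big)$. With probability at least $1-\delta$,

$$\mathrm{Reg}(T)\le\frac{T\sigma(\eta H\zeta)}\eta+C\eta H^5d_{\rm RL}L\,\exp\big(C\eta H^2\zeta\sqrt{d_{\max}}\big).$$

The first term is at most $\eta H^2T\zeta^2/2$.

**Proposition 5.5 (The leading terms are exact).** Fix $H,T\ge1$, $\eta>0$, $\zeta\le1/2$ and $\alpha>0$. There are singleton classes such that every algorithm has $\mathbb E\,\mathrm{Reg}(T)\ge T\sigma(\eta H\zeta)/\eta-\alpha$ on some instance satisfying Assumption 3.1. For $H=1$, this is a bandit with pointwise error $\zeta$.

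**Remark 5.6.** Hong et al. (2026, Corollary 5.4) state $\widetilde O(\eta H^2d_{\rm RL}+\eta H^3T\zeta^2)$, which Theorem 5.2 rules out already for $H=1$. Theorem 5.4 saves a factor $H$ in the term linear in $T$ and has the optimal constant. Its additive term has a higher power of $H$, which we do not claim is optimal.

## 6 Conclusion

Under KL regularization, the long-run cost of misspecification has no dimension factor. In bandits, the dimension instead controls a burn-in that is exponential in $\eta\zeta\sqrt d$, and a single algorithm adapts to it.

Our guarantees are statistical: the algorithms enumerate the function class, and we have not optimized the universal constants. Open problems include oracle-efficient versions, the necessity of the factor $L$, and the optimal burn-in for $H>1$.

## References

- Abbasi-Yadkori, Pál, Szepesvári (2011). Improved algorithms for linear stochastic bandits. NeurIPS.
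- Amortila, Cao, Krishnamurthy (2024). Mitigating covariate shift in misspecified regression with applications to reinforcement learning. COLT.
- Audibert (2009). Fast learning rates in statistical inference through aggregation. Ann. Statist.
- Audibert, Catoni (2011). Robust linear least squares regression. Ann. Statist.
- Auer (2002). Using confidence bounds for exploitation-exploration trade-offs. JMLR.
- Auer, Cesa-Bianchi, Freund, Schapire (2002). The nonstochastic multiarmed bandit problem. SIAM J. Comput.
- Catoni (2012). Challenging the empirical mean and empirical variance: a deviation study. Ann. Inst. H. Poincaré.
- Du, Kakade, Wang, Yang (2020). Is a good representation sufficient for sample efficient reinforcement learning? ICLR.
- Foster, Krishnamurthy, Luo (2019). Model selection for contextual bandits. NeurIPS.
- Girard et al. (2025). Fast best-in-class regret for contextual bandits. arXiv:2510.15483.
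- Goldenshluger, Nemirovski (1997). On spatially adaptive estimation of nonparametric regression. Math. Methods Statist.
- Hong, Wang, Gu, Wang (2026). Online KL-regularized reinforcement learning with function approximation under misspecification. arXiv:2606.06053.
- Ji, Zhao, Zhao, Di, Gu (2026). Near-optimal regret for KL-regularized multi-armed bandits. arXiv:2603.02155.
- Lattimore, Szepesvári, Weisz (2020). Learning with good feature representations in bandits and in RL with a generative model. ICML.
- Liu (2026). Sharp sample complexity of KL-regularized reinforcement learning. arXiv:2611.13480.
- Takemura et al. (2021). A parameter-free algorithm for misspecified linear contextual bandits. AISTATS.
- Wang, Hong, Wang (2026). When greedy sampling explores: KL-regularized contextual bandits without eluder-dimension dependence. arXiv:2609.13564.
- Ye, Jin, Agarwal, Zhang (2025). Catoni contextual bandits are robust to heavy-tailed rewards. arXiv:2502.02486.
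- Zhao, Ye, Xiong, Gu, Zhang (2025). Logarithmic regret for online KL-regularized reinforcement learning. arXiv:2502.07460.

## A Notation

| Symbol | Meaning |
|---|---|
| $\ell_t,\ m_t$ | Level and estimate returned by the filter |
| $w_j,\ K$ | Accuracy $2^{-j}$ and finest level |
| $\mu_t$ | Gibbs policy of the optimistic score |
| $M_j,\ \gamma_j$ | Density-ratio bound and learning rate |
| $\mathbb E_t$ | Expectation given the rounds before $t$ |
| $\mathrm{Hel}(\pi',\pi)$ | Squared Hellinger distance $\mathbb E_\pi(\sqrt{\pi'/\pi}-1)^2$ |

## B Proofs

### B.1 Common lemmas

For bounded scores $f=(f_h)$ with $f_{H+1}=0$, define the residuals $e^f_h=f_h-\mathcal T_hV(f_{h+1};\cdot)$. For bandits, $e^f=f-R^\star$. Since $\eta^{-1}\log(\pi_f/\pi_{\rm ref})(\tau)=\sum_h(f_h(s_h,a_h)-V(f_h;s_h))$, telescoping gives, for every $\pi$,

$$J(\pi)=\mathbb EV(f_1;s_1)-\mathbb E_\pi\sum_he^f_h-\eta^{-1}\mathrm{KL}(\pi\|\pi_f).\tag{2}$$

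Let $Q^*$ be the scores with zero residuals. Then $\pi^*=\pi_{Q^*}$ and $\mathrm{gap}(\pi)=\eta^{-1}\mathrm{KL}(\pi\|\pi^*)$.

**Lemma B.1 (Gibbs comparison).** Suppose $|e_h^f|\le\zeta$ for all $h$.

(a) $\mathrm{gap}(\pi_f)\le\sigma(\eta H\zeta)/\eta$.

(b) If the $v_h\ge0$ are bounded, then
$$\mathrm{gap}(\pi_{f+v})\le\mathrm{gap}(\pi_f)+\mathbb E_{\pi_{f+v}}\sum_h(v_h+2H\zeta)\mathbf 1\{v_h>0\}.$$

*Proof.* Put $X=\sum_he^f_h$ and $u=\eta H\zeta$.

(a) By (2) and the Gibbs variational inequality,

$$\eta\,\mathrm{gap}(\pi_f)=\eta\mathbb E_{\pi_f}X-\eta\mathbb E_{\pi^*}X-\mathrm{KL}(\pi^*\|\pi_f)\le\log\mathbb E_{\pi_f}e^{Z}-\mathbb E_{\pi_f}Z,$$

where $Z=u-\eta X\in[0,2u]$. Write $\mathbb E_{\pi_f}Z=2pu$. Convexity gives $\mathbb E_{\pi_f}e^Z\le1-p+pe^{2u}$.

(b) Soft values are monotone, so $(\pi_{f+v}/\pi_f)(\tau)\le\exp(\eta\sum_hv_h)$. Hence $\mathrm{KL}(\pi_{f+v}\|\pi_f)\le\eta\,\mathbb E_{\pi_{f+v}}\sum_hv_h$. The ratio exceeds one only if some $v_h>0$. So the total variation distance $\mathrm{TV}$ between the two laws is at most $\mathbb P_{\pi_{f+v}}(\exists h:v_h>0)$. Finally, (2) gives

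$$J(\pi_f)-J(\pi_{f+v})\le2H\zeta\,\mathrm{TV}+\eta^{-1}\mathrm{KL}(\pi_{f+v}\|\pi_f).\qquad∎$$

**Lemma B.2 (Truncated sums).** Let $(Z_t)$ be square integrable and adapted to a filtration $(\mathcal F_t)$. Each of the following inequalities holds for all $n$ simultaneously with probability at least $1-e^{-L}$:

$$\sum_{t\le n}\mathbb E[Z_t-Z_t^2\mid\mathcal F_{t-1}]-L\ \le\ \sum_{t\le n}\psi(Z_t)\ \le\ \sum_{t\le n}\mathbb E[Z_t+Z_t^2\mid\mathcal F_{t-1}]+L.$$

*Proof.* For all real $y$, $e^{\psi(y)}\le1+y+y^2$. Thus $\exp\sum_{t\le n}(\psi(Z_t)-\mathbb E[Z_t+Z_t^2\mid\mathcal F_{t-1}])$ is a supermartingale, and Ville's inequality gives the upper bound. Apply that bound to $-Z_t$ for the lower bound. ∎

**Lemma B.3 (Filter).** Suppose the labels have conditional mean $R^\star(z_t)\in[0,1]$ and variance at most $1$. Let $f^\circ,\zeta,d$ be as in Theorem 5.1. Let $j^*$ be the largest $j\in\{1,\dots,K\}$ with $w_j\ge100\zeta\sqrt d$, or $0$ if there is none. Put $b_t=w_{\ell_t}\mathbf 1\{\ell_t<j^*\}$.

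(a) With probability at least $1-NKe^{-L}$, $|m_t(z)-f^\circ(z)|\le w_{\min\{\ell_t(z),j^*\}}$ for all $t\le T$ and all $z$.

(b) With probability at least $1-e^{-L}$, $\sum_{t\le T}\mathbb E_tb_t(z_t)\le CdL/w_{j^*}$. The sum is zero if $j^*=0$.

*Proof.* **Step 1: changing the ridge parameter.** Let $n_0=\min\{T,\lfloor L/\zeta^2\rfloor\}\ge1$, with $n_0=T$ if $\zeta=0$. Let $k=\lfloor T/n_0\rfloor$. Either $T\zeta^2\le L$, or $k\ge T/(2n_0)\ge T\zeta^2/(2L)$. In both cases $L+T\zeta^2\le3kL$.

Take any sequence $z_1,\dots,z_{n_0}$ and repeat each point $k$ times consecutively. Consider a difference $\varphi=f-g$ and the ridge parameter $L+T\zeta^2$. At any copy of $z_i$, the squared denominator of $U$ is at most

$$3kL+k\sum_{i'<i}\varphi(z_{i'})^2+k\le4k\Big(L+\sum_{i'<i}\varphi(z_{i'})^2\Big).$$

All uncertainties are at most $1$ because $L\ge1$. Summing over the copies gives $d(\mathcal R,L,n_0)\le4d$.

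**Step 2: dataset sizes.** Fix $1\le j\le j^*$. Each point of $D_j$ failed level $j$ when it was inserted. By Step 1,

$$\min\{|D_j|,n_0\}\le68^2dL/w_j^2.$$

If $|D_j|>n_0$, then $n_0=\lfloor L/\zeta^2\rfloor>L/(2\zeta^2)$. This is impossible, because the right side above is at most $0.47L/\zeta^2$. Therefore, deterministically,

$$|D_j|\le68^2dL/w_j^2,\qquad|D_j|\zeta^2\le L.$$

It follows that $\sum_tb_t(z_t)=\sum_{j=1}^{j^*}w_{j-1}|D_j|\le CdL/w_{j^*}$. Lemma B.2 with $Z_t=b_t(z_t)/2$ gives $\sum_t\mathbb E_tb_t(z_t)\le2\sum_tb_t(z_t)+4L$. This proves (b).

**Step 3: confidence.** Fix $g\in\mathcal R$ and put $\varphi=f^\circ-g$. Given the past and $z_t$, the variable $Z=\frac1{16}\varphi\cdot(y_t-\frac{f^\circ+g}2)$ satisfies

$$\mathbb EZ\ge\tfrac1{16}\big(\tfrac{\varphi^2}2-|\varphi|\zeta\big)\ge\tfrac{\varphi^2}{64}-\tfrac{\zeta^2}{16},\qquad\mathbb EZ^2\le\tfrac{\varphi^2}{128}.$$

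Membership in $D_j$ is decided before $y_t$ is seen. By Lemma B.2, Step 2 and a union bound, at all times and for all $g$ and $1\le j\le j^*$,

$$\Psi_j(f^\circ,g)\ge\|f^\circ-g\|_{D_j}^2/128-17L/16.$$

Antisymmetry of $\Psi_j$ and the choice of $\hat f_j$ give

$$\Psi_j(f^\circ,\hat f_j)\le-\min_g\Psi_j(\hat f_j,g)\le-\min_g\Psi_j(f^\circ,g)\le17L/16.$$

Hence $\|f^\circ-\hat f_j\|_{D_j}^2\le272L$. If $z$ passes level $j$, then $|f^\circ(z)-\hat f_j(z)|\le\sqrt{273}\,w_j/34\le w_j/2$.

So for $i=\min\{\ell_t(z),j^*\}$, the set $I_0\cap\dots\cap I_i$ contains $f^\circ(z)$. It therefore also contains $m_t(z)$, and its length is at most $w_i$. ∎

**Lemma B.4 (Comparison statistic).** Let $\pi'$ be determined before round $t$. Suppose $\rho\le M$ with $M\ge1$, and

$$\mathbb E_t\big[(|G|+\eta^{-1}|\log\rho|)^2\mid\tau_t\big]\le\Lambda^2.$$

Let $\gamma=(16\eta\Lambda^2M)^{-1}$ and $Y=Y_t(\pi')$. Then

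(a) $\mathbb E_t[Y-\gamma Y^2]\ge\mathrm{gap}(\pi_t)-\mathrm{gap}(\pi')$;

(b) $\mathbb E_t[Y+\gamma Y^2]\le2\,\mathrm{gap}(\pi_t)$;

(c) if $\pi_t$ is a mixture of such policies $\pi'_f$ with weights $p(f)$, then $\sum_fp(f)\,\mathbb E_te^{\psi(\gamma Y_t(\pi'_f))}\le1$.

*Proof.* The inequality $\log y\le y-1$ gives

$$(\sqrt\rho-1)^2\le\rho\log\rho-\rho+1\le(\rho-1)\log\rho.$$

Hence $\mathrm{Hel}\le\mathrm{KL}$ and $|Y|\le|\rho-1|(|G|+\eta^{-1}|\log\rho|)$. Write $\mathsf h=\mathrm{Hel}(\pi',\pi_t)$. Since $(\rho-1)^2\le4M(\sqrt\rho-1)^2$, we get $\gamma\mathbb E_tY^2\le\mathsf h/(4\eta)$. A change of measure gives

$$\mathbb E_tY=\mathbb E_t[(\rho-1)G]-\frac{\mathrm{KL}(\pi'\|\pi_t)}\eta+\frac{\mathsf h}{4\eta}=J(\pi')-J(\pi_t)+\frac{\mathsf h}{4\eta}.$$

This proves (a). For (b), use also the triangle inequality

$$\mathsf h\le2\mathrm{Hel}(\pi',\pi^*)+2\mathrm{Hel}(\pi_t,\pi^*)\le2\eta\big(\mathrm{gap}(\pi')+\mathrm{gap}(\pi_t)\big).$$

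For (c), the first expression for $\mathbb E_tY$ and $\mathsf h\le\mathrm{KL}(\pi'\|\pi_t)$ give $\mathbb E_te^{\psi(\gamma Y)}\le1+\gamma\mathbb E_t[(\rho-1)G]$. Now average over $f$ and use $\sum_fp(f)\rho_f=1$. ∎

### B.2 KL-Regularized Contextual Bandits

**Proof of Theorem 5.1.** The bound on $\varepsilon$ is Lemma B.1(a). Take $j^*$ and $b_t$ from Lemma B.3, and note that $\zeta\le w_{j^*}$.

**Step 1: density ratios.** On $\{\ell_t\ge j\}$, the clipped function minus $\widetilde R_t$ lies in $[-4w_j,w_j]$. Hence $\theta(x)\in[-w_j,4w_j]$. Since $q$ and $\widetilde R_t$ have the same soft value,

$$|\log(\pi_{t,f,j}/\mu_t)|\le5\eta w_j,\qquad\pi_{t,f,j}=\mu_t\ \text{ on }\{\ell_t<j\}.\tag{3}$$

In phase $j$, the mixture $\pi_t$ also satisfies (3). For $i\le j$ we thus have $\pi_{t,f,i}/\pi_t\le e^{10\eta w_i}\le M_i$. Because $\widetilde R_t\in[0,4]$, we also have $|G|+\eta^{-1}|\log\rho|\le|r_t|+19$. As $\mathbb E_t[r_t^2\mid z_t]\le2$, Lemma B.4 applies with $M=M_i$ and $\Lambda=21$.

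**Step 2: the good event.** Let $P_j$ be the set of rounds $t\le T$ in phase $j$. Let $\mathrm{Reg}_j$ be the regret in these rounds, and let $S_j$ be the scores after the last of them, before any reset.

The indicator of $t\in P_j$ is predictable. Lemma B.2 and Lemma B.4(a,b) therefore give, for all $f$ and $i\le j$,

$$\gamma_i\Big(\mathrm{Reg}_j-\sum_{t\in P_j}\mathrm{gap}(\pi_{t,f,i})\Big)-L\le S_j(f,i)\le2\gamma_i\mathrm{Reg}_j+L.\tag{4}$$

By Lemma B.4(c), $\sum_fe^{S(f,j)}$ is a supermartingale during phase $j$, started at $N$. Ville's inequality gives

$$S_j(f,j)\le L\quad\text{for all }f,j.\tag{5}$$

The probability that (4), (5) or Lemma B.3 fails is at most

$$\big(2N(K+1)^2+N(K+1)+NK+1\big)e^{-L}\le\delta.$$

Assume that all of them hold. If $K\ge1$ then $2^K<20\eta$. Hence in all cases

$$W:=\sum_t\mathbb E_tb_t(z_t)\le C\eta dL.$$

**Step 3: the comparator.** For $t\in P_j$ let $i=\min\{j,j^*\}$ and $\Gamma_t=\mathrm{gap}(\pi_{t,f^\circ,i})$. On $\{\ell_t\ge i\}$, Lemma B.3(a) shows that clipping leaves $f^\circ$ unchanged. Thus

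$$\pi_{t,f^\circ,i}=\pi_{f^\circ+v},\qquad v=(\widetilde R_t-f^\circ-\theta)\mathbf 1\{\ell_t<i\}.$$

Where $\ell_t=\ell<i$, we have $\widetilde R_t-f^\circ\in[2w_\ell,4w_\ell]$ and $-w_i\le\theta\le4w_i\le2w_\ell$. Hence $0\le v\le5w_\ell$ there.

By (3), this candidate and $\pi_t$ coincide on $\{\ell_t<i\}$. Lemma B.1(b) gives $\Gamma_t\le\varepsilon+7\,\mathbb E_tb_t(z_t)$, so

$$\Gamma:=\sum_{t\le T}\Gamma_t\le T\varepsilon+7W.$$

Put $\Xi=16\eta\Lambda^2L$, so that $L/\gamma_i=\Xi M_i$.

**Step 4: phases $j\ge j^*$.** Score increments are at most $1$. The switching rule (for $j>j^*$) and (5) (for $j=j^*$) give $S_j(f^\circ,j^*)\le10LM_{j^*}$. By (4),

$$\mathrm{Reg}_j\le\sum_{t\in P_j}\Gamma_t+11\,\Xi M_{j^*}^2.$$

There are at most $K-j^*+1\le M_{j^*}$ such phases.

These phases also satisfy a direct bound. Write $\pi_t=\pi_q$ with $q=\widetilde R_t+\eta^{-1}\log(\pi_t/\mu_t)$. Lemma B.3(a) gives $-w_{j^*}\le\widetilde R_t-f^\circ\le4w_{j^*}+4b_t$. With (3), this yields

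$$-7w_{j^*}\le e^q\le10w_{j^*}+4b_t.$$

By (2), $\mathrm{gap}(\pi_t)\le\mathbb E_{\pi_t}e^q-\mathbb E_{\pi^*}e^q\le17w_{j^*}+4\mathbb E_tb_t(z_t)$.

**Step 5: phases $j<j^*$.** For every $j\le j^*$, (4) and (5) give

$$\mathrm{Reg}_j\le\sum_{t\in P_j}\Gamma_t+2\,\Xi M_j.\tag{6}$$

Suppose the last phase is $k<j^*$. Then phase $k+1$ ended because $S_{k+1}(f,i)>9LM_i$ for some $f$ and some $i\le k$. The upper bound in (4) gives

$$\mathrm{Reg}_{k+1}>4\,\Xi M_i^2\ge4\,\Xi M_k^2.$$

Comparing with (6) yields $\Gamma\ge2\,\Xi M_k^2$. Since $M_{j+1}\le M_j/2$,

$$\sum_{j=k}^{j^*-1}2\,\Xi M_j\le4\,\Xi M_k\le3\sqrt{\Xi\Gamma}.$$

**Step 6: summation.** Steps 4 and 5 give

$$\mathrm{Reg}(T)\le\Gamma+3\sqrt{\Xi\Gamma}+\min\{11\,\Xi M_{j^*}^3,\ 17Tw_{j^*}+4W\}.$$

If $j^*=K$, then $M_{j^*}=e$ and the minimum is $O(\eta L)$. Otherwise $w_{j^*}<200\zeta\sqrt d$ and $\log M_{j^*}=2^Kw_{j^*}\le4000\kappa$. Substituting the bounds on $\Gamma$ and $W$ completes the proof. ∎

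**Proof of Theorem 5.2.** Put $\Delta=\zeta\sqrt d/2\le1/2$. Use $A=\min\{\lfloor e^{\kappa/4}\rfloor,16T\}\ge16$ arms, and let $p=\lceil d\log A\rceil$.

**The class.** Draw $u_1,\dots,u_A$ independently and uniformly from $\{\pm p^{-1/2}\}^p$. By Hoeffding's inequality, a given pair has $|\langle u_i,u_a\rangle|>2/\sqrt d$ with probability at most $2/A^2$. There are fewer than $A^2/2$ pairs, so we can fix vectors with no such pair. Define

$$f_i(a)=\tfrac12+\Delta\langle u_i,u_a\rangle,\qquad R_i^\star(a)=\tfrac12+\Delta\mathbf 1\{a=i\},\qquad\mathcal R=\{f_1,\dots,f_A\}.$$

Then $\|f_i-R^\star_i\|_\infty\le\zeta$. Since $|f_i-f_{i'}|\le2\Delta$, we have $d(\mathcal R,\lambda,T)\le T\zeta^2d/\lambda$, which is the first dimension bound.

Each difference $f_i-f_{i'}$ is linear in $u_a$, with a coefficient vector of norm at most $1$. So for $\lambda\ge1$,

$$U(\lambda,a;D)^2\le u_a^\top\Big(I+\sum_{a'\in D}u_{a'}u_{a'}^\top\Big)^{-1}u_a.$$

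Along any sequence of $T$ unit vectors in $\mathbb R^p$, these quadratic forms sum to at most $2p\log(1+T)$ (Abbasi-Yadkori et al., 2011, Lemma 11). This gives the second dimension bound.

**The regret.** Under $R_i^\star$,

$$J(\pi^*)\ge\tfrac12+\Delta-\eta^{-1}\log A\ge\tfrac12+\tfrac\Delta2,\qquad J(\pi)\le\tfrac12+\Delta\pi(i).$$

Let $n=\min\{T,\lfloor A/(16\Delta^2)\rfloor\}$ and $X_i=n^{-1}\sum_{t\le n}\pi_t(i)$. Gaps are nonnegative, so $\mathrm{Reg}(T)\ge n\Delta(\frac12-X_i)$.

Let index $0$ refer to the instance with constant mean $1/2$. Over $n$ rounds, $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)=n\Delta^2\mathbb E_0X_i/2$. Pinsker's inequality, Jensen's inequality and $\sum_iX_i=1$ give

$$\frac1A\sum_i\mathbb E_iX_i\le\frac1A+\sqrt{\frac{n\Delta^2}{4A}}\le\frac3{16}.$$

For some $i$, Markov's inequality gives $\mathbb P_i(X_i\le3/8)\ge1/2$. On that event $\mathrm{Reg}(T)\ge n\Delta/8$.

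If $n=T$, the claim follows. Otherwise $A=\lfloor e^{\kappa/4}\rfloor$, and $n\Delta\ge A/(32\Delta)=\eta A/(16\kappa)\ge c\eta e^{\kappa/5}$. ∎

### B.3 KL-Regularized RL

**Proof of Theorem 5.4.** The choice of $K$ gives $\zeta\le w$ and $\log M\le40+4000\eta H^2\zeta\sqrt{d_{\max}}$.

**Step 1: the filters.** Fix $h$ and $V\in\mathcal V_{h+1}$. The labels $(r+V(s'))/H$ have mean in $[0,1]$. Their standard deviation is at most $(1+\frac{H-1}2)/H\le1$. Also,

$$d(\mathcal R_h/H,\ L+T\zeta^2/H^2,\ T)=d(\mathcal R_h,\ H^2L+T\zeta^2,\ T).$$

The filter's insertion rule does not use labels. So Lemma B.3 applies for this $V$, with error $\zeta/H$ and $j^*=K$.

Take a union bound over $h$ and $V$, and then substitute the realized continuation value. Since the approximating function is at most $B_h$, the truncation in $\widetilde Q_{t,h}$ preserves the lower bound. We obtain

$$-2w\le e_h^{\widetilde Q_t}\le2w+2b_{t,h},\qquad\sum_t\mathbb E_{\pi_t}\sum_hb_{t,h}\le C\eta H^4d_{\rm RL}L.\tag{7}$$

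The second bound uses $w\ge1/(\eta H^2)$ when $K\ge1$. When $K=0$ the bonuses vanish.

Let $\mu_t=\pi_{\widetilde Q_t}$ and $\beta_{t,h}(s,a)=\mathbb E_{\mu_t}[\sum_{h'\ge h}b_{t,h'}\mid s_h=s,a_h=a]$. Monotonicity and convexity of the soft value give

$$\inf_a(\widetilde Q_{t,h}-Q_h^*)(s,a)\le V(\widetilde Q_{t,h};s)-V(Q^*_h;s)\le\mathbb E_{a\sim\mu_{t,h}(\cdot\mid s)}(\widetilde Q_{t,h}-Q^*_h)(s,a).$$

Backward induction with (7) yields $-2Hw\le\widetilde Q_{t,h}-Q^*_h\le2Hw+2\beta_{t,h}$.

**Step 2: the comparator.** By Assumption 3.1, we can choose $f_h^\circ\in\mathcal R_h$, backward in $h$, with $|e_h^{f^\circ}|\le\zeta$. Then $|f^\circ_h-Q_h^*|\le H\zeta\le Hw$, and so

$$-3Hw\le\widetilde Q_{t,h}-f_h^\circ\le3Hw+2\beta_{t,h}.$$

Clipping can therefore only raise $f^\circ_h$. That is, $\pi_{t,f^\circ}=\pi_{f^\circ+v}$ with $v_h=(\widetilde Q_{t,h}-f_h^\circ-5Hw)_+$. Moreover, $(v_h+2H\zeta)\mathbf 1\{v_h>0\}\le2\beta_{t,h}$.

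Every candidate has scores within $5Hw$ of $\widetilde Q_t$. Its trajectory ratio to $\mu_t$ thus lies in $[M^{-1/2},M^{1/2}]$, and the same holds for $\pi_t$. Lemma B.1 and two changes of measure give

$$\mathrm{gap}(\pi_{t,f^\circ})-\frac{\sigma(\eta H\zeta)}\eta\le2\sqrt M\sum_h\mathbb E_{\mu_t}\beta_{t,h}\le2HM\,\mathbb E_{\pi_t}\sum_hb_{t,h}.\tag{8}$$

**Step 3: aggregation.** All candidate scores lie in $[0,H]$. Hence $|G|+\eta^{-1}|\log\rho|\le|r_t|+3H^2$. Since $\mathbb E_t[r_t^2\mid\tau_t]\le4H^2$, Lemma B.4 applies with $\Lambda=5H^2$.

Part (c) and Ville's inequality give $S(f^\circ)\le H\log N+L\le(H+1)L$. Part (a) and Lemma B.2 then give

$$\mathrm{Reg}(T)\le\sum_t\mathrm{gap}(\pi_{t,f^\circ})+(H+2)L/\gamma.$$

The last term is $O(\eta H^5LM)$. Substituting (8) and (7) proves the bound. The total failure probability is at most $(HNN_{\mathcal V}K+H+2)e^{-L}\le\delta$, because $K+1\le\log_2(2+2\eta H^3)$. ∎

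**Proof of Proposition 5.5.** Use one initial state, $A$ actions and uniform reference policies. The first action $a$ leads to an absorbing state indexed by $a$. All $H$ rewards equal $\frac12-\zeta+2\zeta\xi_a$, where $\xi_a\in\{0,1\}$.

Take $\mathcal R_h=\mathcal V_h=\{B_h/2\}$. A singleton class has zero uncertainty, so $\widetilde Q_{t,h}=B_h/2$ and Assumption 3.1 holds.

Let $u=\eta H\zeta$, let $p$ attain the maximum in $\sigma(u)$, and draw the $\xi_a$ independently from $\mathrm{Bernoulli}(p)$. By the law of large numbers and bounded convergence, as $A\to\infty$,

$$\mathbb EJ(\pi^*)\to H(\tfrac12-\zeta)+\eta^{-1}\log(1-p+pe^{2u}).$$

Before any episode the learner has seen at most $T$ of the bits, and the others have conditional mean $p$. Drop the KL penalties after stage $1$ and apply the Gibbs variational inequality to the conditional mean rewards. This gives

$$\mathbb EJ(\pi_t)\le H(\tfrac12-\zeta)+\eta^{-1}\log\big(e^{2pu}+Te^{2u}/A\big).$$

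The difference between $\mathbb EJ(\pi^*)$ and this upper bound tends to $\sigma(u)/\eta$ and does not depend on the algorithm. Take $A$ large. Some realization of $\xi$ has at least the average regret, which proves the claim. ∎
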